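# Statistical estimation of jump rates for Piecewise Deterministic Markov Processes measured with errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Piecewise Deterministic Markov Processes on $(0,\infty)$ that grow along a known flow and are contracted by a known map $f$ at each jump. Only the sizes after the jumps are recorded, with conditionally independent errors. We show that a positive continuous jump rate is identifiable when the errors are bounded, even if their law is unknown and depends on the size. This includes arbitrarily coarse rounding. We then take $f(x)=\kappa x$, a stationary jump chain, and a jump rate per unit size that is comparable to $x^{b-1}$, with $b$ known, and $s$-Hölder near the estimation interval. Up to powers of $\log\log n$, the minimax rate from $n$ measurements is $(\log n)^{-s/(b(s+1))}$ for unknown bounded errors and $(\log n)^{-s\max(1,\,1/2+1/b)}$ for Gaussian errors of known variance. The second rate is faster, by a power of $\log n$, than any rate attainable from independent measurements with the same marginal law.

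## 1 Introduction

A Piecewise Deterministic Markov Process (PDMP), in the sense of Davis [6], follows a differential equation between random jumps. We work with the one-dimensional class of Krell [16]. The process grows at speed $v(x)$, jumps at rate $\lambda(x)$, and moves from $x$ to a prescribed point $f(x)<x$ when it jumps.

Two models motivate this class. The congestion window of the Transmission Control Protocol (TCP) grows linearly and is halved at each loss. A marked bacterium, followed along one line of descent, grows exponentially and is halved at each division [7].

When the sizes $Z_1,\dots,Z_n$ after the jumps are observed exactly, Krell [16] estimates an $s$-Hölder jump rate at a rate arbitrarily close to $n^{-s/(2s+1)}$. Krell and Schmisser [17] give an adaptive estimator and a lower bound. Azaïs and Denis [1] review and compare the available nonparametric methods, all of which assume exact observation. However, a cell is measured on an image, and a recorded size is usually rounded. The purpose of this article is to determine what can be learnt about $\lambda$ when each $Z_k$ carries an error that does not vanish with $n$. There are three main results.

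1. Suppose that the errors are bounded and conditionally independent, and that $f$ is a known contraction. Then a positive continuous $\lambda$ is identifiable with no knowledge of the error law (Theorem 1).
2. Suppose also that $f(x)=\kappa x$, that the chain is stationary and that $\lambda(x)/v(x)\asymp x^{b-1}$. Then the minimax rate for an $s$-Hölder $\lambda/v$ is $(\log n)^{-s/(b(s+1))}$ (Theorem 2).
3. For the same processes and Gaussian errors of known variance, the minimax rate is $(\log n)^{-s\alpha}$ with $\alpha=\max(1,1/2+1/b)$ (Theorem 3).

In the last two results the upper and lower bounds differ by a power of $\log\log n$, which we do not remove.

Since the invariant density of $(Z_k)$ determines $\lambda$, one might expect an ordinary deconvolution problem. For Gaussian errors the classical deconvolution rate is $(\log n)^{-s/2}$ [3, 8]. It improves to $(\log n/\log\log n)^{-s}$ for compactly supported densities [19]. For mixing sequences and hidden Markov chains, Comte, Dedecker and Taupin [4] and Lacour [18] obtain the rates of the independent case for the invariant density. Here that reduction loses information. Independent measurements with the same marginal law do not identify $\lambda$ under rounding, and they give a strictly smaller exponent under Gaussian errors (Proposition 3).

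The closest identifiability results are those of Gassiat, Le Corff and Lehéricy [9], for an unknown additive noise independent of the state, and of Hu and Schennach [11] and Hu and Shum [12], who allow state-dependent errors but require injective measurement operators. Rounding satisfies neither hypothesis.

The gain comes from the deterministic jumps. If the process has size near $L$ and jumps $j$ times in quick succession, an uncertainty $\delta$ on its size becomes $\kappa^j\delta$. Such bursts cannot be recognised precisely in noisy data. We construct signed weights on the observations that cancel every other scenario. Under these weights, the hidden size $j$ steps later has a probability distribution carried by an interval of length of order $j\kappa^j\delta$. Positivity follows from the sign-counting argument used for B-splines [5, 13]. The Gaussian lower bound concerns the law of the whole hidden Markov sample. It combines analyticity under dilations with a path exchange in the manner of Karlin and McGregor [14] and van den Berg [2].

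Section 2 describes the process. Section 3 gives the observation scheme, the class of functions, the estimator and the results. Section 4 contains the proofs.

## 2 PDMP

**Assumption 1.**

- The flow solves $\dot x=v(x)$ for all positive times, where $v$ is known, positive and locally Lipschitz on $(0,\infty)$.
- The map $f$ is a known $\mathcal C^1$ bijection of $[0,\infty)$ with $0<f'\le\kappa<1$.
- The rate $\lambda$ is positive and continuous on $(0,\infty)$. With $h=\lambda/v$, the function $H(x)=\int_0^xh$ is finite and tends to infinity.

Thus $h$ is the jump rate per unit size. The post-jump sizes satisfy
$$H(f^{-1}(Z_{k+1}))=H(Z_k)+e_{k+1},\tag{1}$$
where the $e_k$ are independent standard exponential variables. They form a Markov chain with transition density
$$P(x,y)=e^{H(x)}\,\Theta(y)\,\mathbf 1_{\{y>f(x)\}},\qquad \Theta(y)=(f^{-1})'(y)\,h(f^{-1}(y))\,e^{-H(f^{-1}(y))}.\tag{2}$$
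These formulas also define the chain started at $0$. We write $\mu P$ and $P\psi$ for the actions of $P$ on measures and functions, and use the same letter for a measure and its density.

## 3 Statistical estimation of the jump rate

### 3.1 The observation scheme

We observe $Y_1,\dots,Y_n$. Given the chain, these variables are independent and $Y_k$ has law $Q(Z_k,\cdot)$. The jump times are not observed. We consider two cases.

**(B)** $Q$ is an unknown element of $\mathcal Q(\Delta)$, the set of Markov kernels such that $Q(z,[z-\Delta,z+\Delta])=1$ for all $z$. The bound $\Delta>0$ is known.

**(G)** $Q(z,\cdot)=\mathcal N(z,\sigma^2)$ with $\sigma>0$ known. We write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density.

**Theorem 1.** *Fix $v$, $f$ and $\Delta$. Consider two jump rates satisfying Assumption 1, each with its own initial law and its own kernel in $\mathcal Q(\Delta)$. If the two models give the same law to $(Y_1,Y_k)$ for every $k$, then the two jump rates are equal.*

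The conclusion fails if $|Y_k-Z_k|\le\Delta$ is replaced by $|Y_k-Z_k|\le\varepsilon Z_k$, however small $\varepsilon$ is (see Section 4.6).

### 3.2 Class of functions

Fix $0<a<A$ and $b,s,M_1>0$. Fix also nondegenerate compact intervals $\mathcal D$ and $\mathcal D'$ of $(0,\infty)$, with $\mathcal D$ in the interior of $\mathcal D'$. The norm of $\mathcal H^s(\mathcal D')$ is the supremum norm plus the $(s+1-\lceil s\rceil)$-Hölder seminorm of the derivative of order $\lceil s\rceil-1$.

**Definition 1.** $\mathcal F$ is the set of continuous $\lambda$ such that
$$a\,x^{b-1}\le h(x)\le A\,x^{b-1}\quad\text{for all }x>0,$$
and $\mathcal F^s$ is the subset on which $\|h\|_{\mathcal H^s(\mathcal D')}\le M_1$.

No Hölder condition is imposed outside $\mathcal D'$.

**Assumption 2.** We have $f(x)=\kappa x$ and the chain $(Z_k)$ is stationary. For some $c_*\in(a,A)$, the function $h_*(x)=c_*x^{b-1}$ satisfies $\|h_*\|_{\mathcal H^s(\mathcal D')}<M_1$.

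The condition on $h_*$ is used only for lower bounds. Positive constants $c,C$ and the symbols $O,o$ are uniform in $\lambda$, $Q$ and the point of estimation.

### 3.3 Ergodicity and localisation of the discrete model

**Proposition 1.** *Let $f(x)=\kappa x$ and $\lambda\in\mathcal F$. The chain has a unique invariant density $\nu$. For some $\gamma<1$ independent of $\lambda$,*
$$d_{TV}(P^k(x,\cdot),\nu)\le C(1+x^b)\gamma^k.\tag{3}$$
*Moreover*
$$\kappa\,\nu(\kappa t)=h(t)\,\nu([\kappa t,t]),\qquad t>0.\tag{4}$$
*With $\bar\nu(x)=\nu((x,\infty))$, there is a constant $x_0$ such that*
$$\nu(x)\le Cx^{b-1}\bar\nu(x)\ \ (x>0),\qquad \nu(x)\ge c\,x^{b-1}\bar\nu(x)\ \ (x\ge x_0).\tag{5}$$
*In particular $e^{-Cx^b}\le\bar\nu(x)\le Ce^{-cx^b}$.*

Formula (4) is the identity behind the estimator of [16], in the simplified form of [1].

The next proposition is the main tool. Let $j\ge1$ and $W=[u,u+w]\subset(0,\infty)$. Put $W_i=f^i(W)$ and $z_i=\max W_i$, where $f^i$ is the $i$th iterate. Let $m_0,\dots,m_j$ be probability densities carried by intervals $I_0<\dots<I_j$ of $W$, at mutual distance at least $\delta>0$. Let $\psi_0=1$. For $1\le i\le j$, let $\psi_i$ take values in $[0,1]$, vanish on $[0,z_i]$ and satisfy $\tau_i:=P\psi_i(z_{i-1})>0$. Set
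$$\mathbf M=(m_qP^i\psi_i)_{0\le i,q\le j}.$$

**Proposition 2.** *Suppose that Assumption 1 holds.*

*(i) The matrix $\mathbf M$ is invertible. If $\mathbf M\mathbf c=(1,0,\dots,0)^\top$, then $\mu=(\sum_qc_qm_q)P^j$ is a probability measure carried by $W_j$.*

*(ii) Let $f(x)=\kappa x$. Suppose that $\eta\ge\log(4j)$ satisfies, for $0\le i<j$,*
$$\operatorname{osc}_{W_i}H+\operatorname{osc}_{W_i}\log h\le\eta,\qquad \kappa^i\delta\min_{W_i}h\ge e^{-\eta},\qquad\tau_{i+1}\ge e^{-\eta}.\tag{6}$$
*Then $|\mathbf M^{-1}y|_1\le e^{10\eta j^2}|y|_\infty$ for all $y\in\mathbb R^{j+1}$.*

### 3.4 Construction of a nonparametric estimator

Put $\ell=\log\log n$, $\alpha=\max(1,1/2+1/b)$ and $x^*=\max\mathcal D'$. Fix an integer $d\ge s$. We use a level $L$, a resolution $\delta$, the length $r=\delta\ell^2/L$ and a bandwidth $\varrho$:

| case | $L$ | $\delta$ | $\varrho$ |
|---|---|---|---|
| (B) | $(\log n/\ell)^{1/b}$ | $\Delta$ | $r^{1/(s+1)}$ |
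| (G) | $(\log n)^{1/b}\ell^{-8}$ | $(\log n)^{1/b-\alpha}\ell^{8}$ | $2r$ |

**Step functions.** We need an observable substitute $\Psi_t(Y_k)$ for $\mathbf 1_{\{Z_k>t\}}$. In case (B), take $\Psi_t(y)=\mathbf 1_{\{y>t\}}$.

In case (G), let $S$ be the distribution function whose density is proportional to $J^2$, where $J(x)=\int_{\mathbb R}e^{\mathrm ix\xi-\cosh\xi}d\xi$. Put $T=\ell^4/\delta$ and $s_t(z)=S(T(z-t))$. For an entire function $g$, write $g^\sharp(y)=\mathbb E\,g(y+\mathrm i\sigma\epsilon)$ with $\epsilon\sim\mathcal N(0,1)$, a device of Stefanski [20]. If $b\le2$, take $\Psi_t=s_t^\sharp$. If $b>2$, take $\Psi_t=g_t^\sharp$, where $g_t$ is the Taylor polynomial of $s_t$ at $t$ of degree $N-1$, with $N=\lfloor\log n/\ell^2\rfloor$.

**Weights.** For $x\in\mathcal D'$, choose $j$ such that $u=f^{-j}(x)\in[L,L/\kappa)$. Set
$$w=6(j+1)\delta,\quad z_i=f^i(u+w),\quad t_q=u+(6q+1)\delta,\quad\Phi_q=\Psi_{t_q}-\Psi_{t_q+3\delta}.\tag{7}$$
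For $1\le k\le n-j-1$, let $\varpi_k=\Phi(Y_k)$, where $\Phi$ is the linear combination of $\Phi_0,\dots,\Phi_j$ determined by
$$\sum_k\varpi_k=1,\qquad\sum_k\varpi_k\Psi_{z_i+\delta}(Y_{k+i})=0\quad(1\le i\le j).\tag{8}$$
For a polynomial $\Pi$, define
$$\widehat U(x)=\sum_k\varpi_k\Psi_{x^*+\delta}(Y_{k+j+1}),\qquad
\widehat E_x(\Pi)=\begin{cases}\Pi(x)&\text{in case (B)},\\ \sum_k\varpi_k\Pi^\sharp(Y_{k+j})&\text{in case (G)}.\end{cases}$$

**The estimator.** The quantity $\widehat U$ estimates a multiple of $e^H$, so we take a logarithmic derivative. For $x\in\mathcal D$, let $\Pi$ be the polynomial of degree at most $d$ solving
$$\widehat E_{x+i\varrho}(\Pi)=\widehat U(x+i\varrho),\qquad0\le i\le d.\tag{9}$$
Set
$$\widehat\lambda_n(x)=v(x)\Big[\Big(\frac{\Pi'(x)}{\Pi(x)}\vee0\Big)\wedge M_1\Big].$$
If a system is singular or $\Pi(x)=0$, set $\widehat\lambda_n(x)=0$.

### 3.5 Rate of convergence

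Write $\mathcal R(\tilde\lambda)=\mathbb E[\|\tilde\lambda-\lambda\|^2_{L^2(\mathcal D)}]^{1/2}$. Infima are taken over all estimators based on $Y_1,\dots,Y_n$.

**Theorem 2.** *Under Assumptions 1 and 2, in case (B) and for large $n$,*
$$c(\log n)^{-\frac s{b(s+1)}}\le\inf_{\tilde\lambda}\sup_{\lambda,Q}\mathcal R(\tilde\lambda)\le\sup_{\lambda,Q}\mathcal R(\widehat\lambda_n)\le C\ell^{2+1/b}(\log n)^{-\frac s{b(s+1)}},$$
*where the suprema are over $\lambda\in\mathcal F^s$ and $Q\in\mathcal Q(\Delta)$.*

**Theorem 3.** *Under Assumptions 1 and 2, in case (G) and for large $n$,*
$$c(\log n)^{-s\alpha}\le\inf_{\tilde\lambda}\sup_{\lambda\in\mathcal F^s}\mathcal R(\tilde\lambda)\le\sup_{\lambda\in\mathcal F^s}\mathcal R(\widehat\lambda_n)\le C\ell^{18s}(\log n)^{-s\alpha}.$$

In case (G) the same estimator works for every $s\le d$. The next result shows that the dependence between the observations is essential.

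**Proposition 3.** *Keep Assumptions 1 and 2, but replace the chain by independent variables with law $\nu$.*

*(i) In case (G), the minimax risk over $\mathcal F^s$ is at least $c(\log n)^{-s\alpha_0}$ for large $n$, where $\alpha_0=1-1/(4\lceil b/2\rceil)<\alpha$.*

*(ii) If the sizes are rounded to a known regular grid, $\lambda$ is not identifiable in $\mathcal F^s$.*

For the TCP process with $\lambda(x)\asymp x$ we have $b=2$, and Theorem 3 gives $(\log n)^{-s}$. For an exponentially growing bacterium with $\lambda(x)\asymp x$ we have $b=1$, and it gives $(\log n)^{-3s/2}$. In both examples independent data cannot do better than $(\log n)^{-3s/4}$. These statements are asymptotic: the estimator relies on rare large sizes and is not tuned for moderate $n$.

## 4 Proofs

### 4.1 Proof of Proposition 1

By (1) and the lower bound on $h$,
$$Z_{k+1}^b\le\kappa^bZ_k^b+(b/a)e_{k+1}.\tag{10}$$
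So $V(x)=x^b$ satisfies $PV\le\kappa^bV+b/a$. For any $R$ and $x\le R$, we have $P(x,y)\ge\Theta(y)\mathbf 1_{\{y>\kappa R\}}$, and this minorant has mass $e^{-H(R)}\ge e^{-AR^b/b}$. We apply Harris' theorem in the form of [10]. It states that such a drift condition, together with a minorisation on a large enough sublevel set of $V$, gives a unique invariant law, $\nu(V)\le C$ and (3). The constants depend only on those in the two conditions.

Put $D(t)=\int_0^te^{H(x)-H(t)}\nu(dx)$. Invariance and (2) give $\kappa\nu(\kappa t)=h(t)D(t)$. Since $Z_0>t$ implies $Z_1>\kappa t$,
$$D(t)=\mathbb P(Z_0\le t,\ Z_1>\kappa t)=\bar\nu(\kappa t)-\bar\nu(t).$$
This proves (4) and the first half of (5).

Let $g(x)=(x^b-(\kappa t)^b)_+$. For $x\le t$, (2) and (10) give
$$Pg(x)=e^{H(x)-H(t)}Pg(t)\le(b/a)e^{H(x)-H(t)}.$$
For $x>t$ and $t$ large, $Pg(x)-g(x)\le b/a-(1-\kappa^b)t^b\le-b/a$. As $\nu(Pg-g)=0$, we obtain $\bar\nu(t)\le D(t)$. Hence $\bar\nu(\kappa t)\le2D(t)$, which gives the second half of (5). The tail bounds follow by integrating $\nu/\bar\nu$. ∎

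### 4.2 Proof of Proposition 2

*One step.* Let $\rho$ be a signed density carried by $W_i$, with $i<j$, and put
$$G(t)=\int_0^te^{H(x)-H(z_i)}\rho(x)\,dx.$$
By (2),
$$\rho P(y)=e^{H(z_i)}\Theta(y)\,G(f^{-1}(y)),\qquad\rho P\psi_{i+1}=G(z_i)\,\tau_{i+1}.\tag{11}$$
Thus $\rho\ne0$ implies $\rho P\ne0$. If $\rho P\psi_{i+1}=0$, then $G$ vanishes outside $W_i$, and $\rho P$ is carried by $W_{i+1}$.

Say that a function has at most $p$ *blocks* if the line splits into $p$ intervals on each of which it is nonnegative or nonpositive. Suppose that $\rho$ has at most $p\ge2$ blocks and $\rho P\psi_{i+1}=0$. Then $G$ is continuous, monotone on each of the $p$ intervals, and zero at both ends. By Rolle's argument $G$, and hence $\rho P$, has at most $p-1$ blocks.

*Positivity.* Let $1\le k\le j$. The $k$ equations $\rho P^i\psi_i=0$, $1\le i\le k$, have a nonzero solution $\rho$ in the span of $m_0,\dots,m_k$. It has at most $k+1$ blocks. By induction on $i\le k$, the density $\rho_i=\rho P^i$ is nonzero, is carried by $W_i$, and has at most $k+1-i$ blocks. So $\rho_k$ has constant sign. We normalise $\rho$ so that $\rho_k$ is a probability density, and call the result $\rho^{(k)}$. Put $\rho^{(0)}=m_0$.

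*Invertibility.* Define $\mathbf N_{ik}=\rho^{(k)}P^{i+1}\psi_{i+1}$ for $0\le i<j$, and $\mathbf N_{jk}=\rho^{(k)}\psi_0=1$. Then $\mathbf N_{ik}=0$ for $i<k$, and $\mathbf N_{ik}\in[0,1]$ for $i\ge k$. The diagonal is positive by (11). Up to a permutation of rows, $\mathbf N$ is $\mathbf M$ multiplied by the matrix of coefficients of the $\rho^{(k)}$. Hence $\mathbf M$ is invertible and $\sum_qc_qm_q=\rho^{(j)}$. This proves (i).

*Size of the coefficients.* Assume (6), fix $k\ge1$ and take $\rho=\rho^{(k)}$. For $i<k$, let $G_i$ be the function associated with $\rho_i$, and put
$$g_i=\|G_i\|_\infty,\qquad\theta_i=\frac{\|G_i\|_1}{\kappa^ig_i},\qquad h_i=\min_{W_i}h.$$
The function $G_i$ has variation at least $e^{-\eta}\|\rho_i\|_1$ and at most $j+1$ monotone pieces. Also $\rho_{i+1}(\kappa t)=\kappa^{-1}h(t)e^{H(z_i)-H(t)}G_i(t)$. Therefore
$$g_i\ge\frac{\|\rho_i\|_1}{4je^{\eta}},\qquad\|\rho_{i+1}\|_1\ge h_i\kappa^i\theta_ig_i,\qquad\|\rho_{i+1}\|_\infty\le\kappa^{-1}e^\eta h_ig_i.\tag{12}$$

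The maximum of $|G_0|$ is attained throughout a gap between two of the $I_q$, so $\theta_0\ge\delta$. For $i+1<k$, the function $G_{i+1}$ is $\|\rho_{i+1}\|_\infty$-Lipschitz, so $\|G_{i+1}\|_1\ge g_{i+1}^2/\|\rho_{i+1}\|_\infty$. With (12) this yields
$$\theta_{i+1}\ge\frac{\theta_i}{4je^{2\eta}}\ge e^{-3\eta}\theta_i.$$
Using (12) and (6) again,
$$\|\rho_{i+1}\|_1\ge h_i\kappa^i\delta\,e^{-3\eta i}e^{-2\eta}\|\rho_i\|_1\ge e^{-3\eta j}\|\rho_i\|_1.$$
Since $\|\rho_k\|_1=1$, the coefficients of $\rho^{(k)}$ have $|\cdot|_1$-norm $\|\rho_0\|_1\le e^{3\eta j^2}$.

Finally, the diagonal entries of $\mathbf N$ are at least $e^{-2\eta}$ by (11). Forward substitution gives $|\mathbf N^{-1}y|_1\le(1+e^{2\eta})^{j+1}|y|_\infty\le e^{6\eta j}|y|_\infty$. Multiplying the two bounds proves (ii). ∎

### 4.3 Proof of Theorem 1

Fix any $0<x<x^*$. Take $\delta=\Delta$, a large $j$, $u=f^{-j}(x)$, and the notation (7). In either model put $s_t(z)=Q(z,(t,\infty))$. This function is $0$ for $z\le t-\delta$ and $1$ for $z>t+\delta$.

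The function $F_q=s_{t_q}-s_{t_q+3\delta}$ is nonnegative, vanishes outside $I_q=[t_q-\delta,t_q+4\delta]$, and equals $1$ on $(t_q+\delta,t_q+2\delta]$. By (2), $Z_1$ has a density which is positive on a half-line. So for large $j$ we may define $m_q$ as the law of $Z_1$ given $B_q=\{t_q<Y_1\le t_q+3\delta\}$.

Proposition 2(i) applies with $\psi_i=s_{z_i+\delta}$, and
$$\mathbf M_{iq}=\mathbb P(Y_{1+i}>z_i+\delta\mid B_q),\qquad i\ge1.$$
Hence $\mathbf c$ is the same in the two models. Put $\chi=s_{x^*+\delta}$ and $U=P\chi$. Then
$$\mu(U)=\sum_qc_q\,\mathbb P(Y_{j+2}>x^*+\delta\mid B_q)$$
is also the same. Since $\chi$ vanishes on $[0,x^*]$, (2) gives
$$U(z)=U(x^*)\,e^{H(z)-H(x^*)}>0,\qquad z\le x^*.\tag{13}$$
The probability $\mu$ is carried by $[x,x+6(j+1)\Delta\kappa^j]$, so $\mu(U)\to U(x)$ as $j\to\infty$. The two models thus have the same $U$, and the same $h=U'/U$, on $(0,x^*)$. As $x^*$ is arbitrary, the theorem follows. ∎

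### 4.4 Rate of convergence for the weighted means

From now on Assumption 2 holds and $n$ is large. For a random variable, $\|\cdot\|_p$ denotes the $L^p$ norm.

**Lemma 1.** *In case (G), $S(-x)=1-S(x)\le Ce^{-x}$ for $x\ge0$. Uniformly for $0\le t\le CL$, we have $\|\Psi_t(Y_1)\|_8\le n^{o(1)}$. The bias $\|\mathbb E[\Psi_t(Y_1)\mid Z_1]-s_t(Z_1)\|_2$ is zero if $b\le2$ and at most $e^{-N}$ if $b>2$.*

*Proof.* The function $J$ is real, even and entire. Moving the line of integration to $\operatorname{Im}\xi=\pm1$ gives $|J(x)|\le Ce^{-|x|}$, and the first claim follows. On the real line,
$$|J^{(k)}|\le\int|\xi|^ke^{-\cosh\xi}d\xi\le C(C\log(k+2))^k.$$
Leibniz' rule then gives $\|s_t^{(k)}\|_\infty\le(CT\log(k+2))^k$.

Let $\epsilon,\epsilon'$ be independent standard Gaussian variables. The law of $\epsilon'+\mathrm i\epsilon$ is rotation invariant. So the mean value property gives $\mathbb E\,g^\sharp(z+\sigma\epsilon')=g(z)$ whenever $g(z+\sigma\epsilon'+\mathrm i\sigma\epsilon)$ is integrable. The bounds below ensure this.

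If $b\le2$, then $T=(\log n)^{1/2}\ell^{-4}$. Taylor's series gives, for real $y$,
$$\mathbb E|s_t(y+\mathrm i\sigma\epsilon)|\le1+\sum_{k\ge1}\Big(\frac{CT\log(k+2)}{\sqrt k}\Big)^k.$$
A term with $k>\log n$ is at most $2^{-k}$. Any other term is at most $e^{CT^2\ell^2}=n^{o(1)}$.

If $b>2$, then $T=(\log n)^{1-1/b}\ell^{-4}$. Proposition 1 gives $\|Z_1-t\|_{8N}\le CN^{1/b}$. By Taylor's formula,
$$\|g_t(Z_1)-s_t(Z_1)\|_2\le(CT\ell N^{1/b-1})^N\le(C/\ell)^N\le e^{-N}.$$
Bounding each monomial gives $\|\Psi_t(Y_1)\|_8\le N(CT\ell\sqrt N)^N=e^{O(N\ell)}=n^{o(1)}$. ∎

In case (B), let $s_t$ be as in Section 4.3. In both cases put $\chi=s_{x^*+\delta}\mathbf 1_{(x^*,\infty)}$ and $U=P\chi$. Then (13) holds. Since $\chi\ge1/2$ beyond $x^*+2\delta$, we have $c\le U\le1$ on $\mathcal D'$. Since $U'=hU$, we also have $\|U\|_{\mathcal H^{s+1}(\mathcal D')}\le C$ for $\lambda\in\mathcal F^s$.

**Proposition 4.** *For $\lambda\in\mathcal F$ and $x\in\mathcal D'$, there is a probability measure $\mu_x$ on $[x,x+r]$ such that, with probability at least $1-n^{-1/3}$,*
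$$|\widehat U(x)-\mu_x(U)|\le e^{-\ell^2}$$
*and, in case (G), $|\widehat E_x(z^p)-\int z^p\mu_x(dz)|\le e^{-\ell^2}$ for $0\le p\le d$.*

*Proof.* We have $j\asymp\ell$ and $w\le u$. Define $F_q$ and $I_q$ as in Section 4.3, and set
$$\beta_q=\nu(F_q\mathbf 1_{I_q}),\qquad m_q=F_q\mathbf 1_{I_q}\nu/\beta_q,\qquad\psi_i=s_{z_i+\delta}\mathbf 1_{(z_i,\infty)}.$$

*Conditions (6).* On $W_i$ we have $h\asymp(\kappa^iu)^{b-1}$, and $\kappa^iu\ge\min\mathcal D'$. Hence
$$\operatorname{osc}_{W_i}H\le CwL^{b-1},\qquad\operatorname{osc}_{W_i}\log h\le C,\qquad\kappa^i\delta\min_{W_i}h\ge c\delta/L\ge e^{-C\ell}.$$
Since $\psi_i\ge1/2$ beyond $z_i+2\delta$, we have $\tau_i\ge\frac12\exp(-C\delta(1+L^{b-1}))$. So (6) holds with $\eta=C\ell(1+\delta L^{b-1})$.

Put $K=e^{10\eta j^2}$. In case (B), $K=n^{o(1)}$. In case (G), $\delta L^{b-1}\le1$, so $\eta\le C\ell$ and $K\le e^{C\ell^3}$. Let $\mu_x$ be the measure of Proposition 2. It is carried by $[x,x+\kappa^jw]\subset[x,x+r]$.

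*The masses.* We have $F_q\ge1/2$ on a subinterval of $I_q$ of length $\delta$. By (5),
$$\beta_q\ge c\,\delta L^{b-1}\bar\nu(u+w)\ge e^{-C\eta}\bar\nu(u)\ge e^{-C\eta-CL^b}=n^{-o(1)}.\tag{14}$$

*The stochastic error.* The system (8) and the quantities $\widehat U(x)$ and $\widehat E_x(z^p)$ involve $O(j^2)$ empirical means. Each averages $\Phi_q(Y_k)$, alone or multiplied by a function of one $Y_{k+i}$ with $1\le i\le j+1$. The summands have $L^4$ norm at most $n^{o(1)}$. By (3), the sequence $(Z_k,Y_k)$ is geometrically mixing. Davydov's inequality bounds a covariance by a constant times the two $L^4$ norms times the square root of the mixing coefficient. So each mean has variance at most $n^{-1+o(1)}$. With probability at least $1-n^{-1/3}$, all of them are within $n^{-1/4}$ of their expectations.

*The bias.* After division by $\beta_q$, the targets of these means are $\mathbf M_{iq}$, $m_qP^jU$ and $m_qP^j(z^p)$. In case (B) there is no bias. In case (G) there are three contributions.

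The first is the bias of Lemma 1. By the Cauchy–Schwarz inequality and (14), it contributes at most $e^{-N/2}$. The second comes from the truncations defining $\psi_i$ and $\chi$, and is at most $Ce^{-T\delta}$.

The third comes from the restriction to $I_q$. By (10), $\mathbb E[Z_j^p\mid Z_0=z]\le C(1+z^d)$. So this contribution is at most
$$\frac C{\beta_q}\int_{I_q^c}(1+z^d)F_q\,d\nu\le\frac{Ce^{-T\delta}}{\beta_q}\Big(\int_u^\infty(1+z^d)\,\nu(dz)+L^d\int_0^ue^{-T(u-z)}\nu(dz)\Big).$$
By the second half of (5), the first integral on the right is at most $CL^d\bar\nu(u)$. By the first half and $T\ge\ell^4L^{b-1}$,
$$\bar\nu(u-y)\le\bar\nu(u)e^{CL^{b-1}y}\le\bar\nu(u)e^{Ty/2},\qquad y\ge0.$$
The second integral is therefore at most $\int_0^\infty Te^{-Ty}\bar\nu(u-y)\,dy\le2\bar\nu(u)$. By (14), the total bias is at most $e^{-\ell^4+C\ell}$.

*Conclusion.* On the event above, all the normalised means are within $\varepsilon_n$ of their targets, where $\varepsilon_n=n^{-1/5}$ in case (B) and $\varepsilon_n=e^{-\ell^4/2}$ in case (G). In both cases $K\varepsilon_n\le1/2$. After rescaling its unknowns, (8) reads $\widehat{\mathbf M}\widehat{\mathbf c}=(1,0,\dots,0)^\top$, where $\widehat{\mathbf M}$ is entrywise within $\varepsilon_n$ of $\mathbf M$.

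By Proposition 2(ii), this system has a unique solution, with $|\widehat{\mathbf c}|_1\le2K$ and $|\widehat{\mathbf c}-\mathbf c|_1\le2K^2\varepsilon_n$. All targets are $O(L^d)$. The errors in the statement are thus at most $CL^dK^2\varepsilon_n\le e^{-\ell^2}$. ∎

### 4.5 Proof of the upper bounds in Theorems 2 and 3

Fix $x\in\mathcal D$ and put $x_i=x+i\varrho$. Work on the event where Proposition 4 holds at $x_0,\dots,x_d$. Let $\mu_i=\mu_{x_i}$ in case (G), and let $\mu_i$ be the Dirac mass at $x_i$ in case (B). Recall that $r=\varrho^{s+1}$ in case (B), and that $\varrho\ge e^{-C\ell}$. In both cases $\mu_i$ is carried by $[x_i,x_i+\varrho/2]\subset\mathcal D'$, and
$$\widehat U(x_i)=\mu_i(U)+O(\varrho^{s+1}),\qquad\widehat E_{x_i}(z^p)=\mu_i(z^p)+O(e^{-\ell^2}).$$

Write (9) in the basis $((z-x)/\varrho)^p$, $0\le p\le d$. Up to $o(1)$, its matrix has the bounded entries $\int((z-x)/\varrho)^p\mu_i(dz)$. The determinant of the latter matrix is an average of Vandermonde determinants at increasing points spaced by at least $1/2$. It is bounded below, so the matrix of (9) has a bounded inverse.

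The Taylor polynomial of $U$ at $x$ of degree $\lceil s\rceil$ solves (9) up to $O(\varrho^{s+1})$. Therefore
$$\Pi(x)=U(x)+O(\varrho^{s+1}),\qquad\Pi'(x)=U'(x)+O(\varrho^s).$$
As $h=U'/U$ and $U\ge c$, we get $|\widehat\lambda_n(x)-\lambda(x)|\le C\varrho^s$. The error is always bounded, and the complementary event has probability $O(n^{-1/3})$. Hence $\mathcal R(\widehat\lambda_n)\le C\varrho^s$. It remains to substitute $r=\Delta\ell^{2+1/b}(\log n)^{-1/b}$ in case (B) and $r=\ell^{18}(\log n)^{-\alpha}$ in case (G). ∎

### 4.6 Proof of the lower bound in Theorem 2

All lower bounds use the two-point method [21, Chapter 2]. If two admissible models have jump rates at $L^2(\mathcal D)$ distance $\varepsilon$ and observation laws at total variation distance at most $1/2$, then the minimax risk is at least $c\varepsilon$.

Let $L'=(C\log n)^{1/b}$, with $C$ so large that $n\bar\nu(L')\to0$ uniformly on $\mathcal F$. Put $\zeta=\Delta/(2L')$. Let $\omega$ be the largest multiple of $2\pi/\log(1/\kappa)$ below $c_1\zeta^{-1/(s+1)}$. Since $\zeta\omega\to0$, the map
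$$\Xi(x)=x\exp(\zeta\sin(\omega\log x))$$
is increasing. It satisfies $\Xi(\kappa x)=\kappa\Xi(x)$.

Let $Z$ be the stationary chain for $h_*$. By (1), $\Xi^{-1}(Z)$ is the stationary chain for
$$\tilde h(x)=h_*(\Xi(x))\Xi'(x)=h_*(x)\,e^{b\zeta\sin(\omega\log x)}\big(1+\zeta\omega\cos(\omega\log x)\big).$$
We have $\|\tilde h-h_*\|_{\mathcal H^s(\mathcal D')}\le C\zeta\omega^{s+1}$, so $v\tilde h\in\mathcal F^s$ when $c_1$ is small. Moreover $\|\tilde h-h_*\|_{L^2(\mathcal D)}\ge c\zeta\omega\ge c\zeta^{s/(s+1)}$.

Observe the first chain exactly. For the second, record $\Xi(z)$ if $z\le L'$ and $z$ otherwise. This error is at most $2\zeta L'=\Delta$. The two samples coincide with probability tending to one, which proves the bound. ∎

If instead we fix $\omega$ and a small $\zeta$ and always record $\Xi(z)$, the two samples coincide exactly. This proves the remark after Theorem 1.

### 4.7 Proof of the lower bound in Theorem 3

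For $\theta\in\mathbb R$ let
$$h_\theta(x)=h_*(x)\big(1+\varepsilon\cos(\omega\log x+\theta)\big),\qquad\varepsilon=c_1\omega^{-s}.$$
For $c_1$ small and $\omega$ large, all the $vh_\theta$ lie in $\mathcal F^s$, and $\|h_0-h_\pi\|_{L^2(\mathcal D)}\ge c\varepsilon$. We first compare short windows of observations, and then show that short windows suffice.

**Lemma 2.** *For every large $m$ there is $\omega\asymp m^\alpha$ such that the stationary laws of $(Y_1,\dots,Y_{m+1})$ under $h_0$ and $h_\pi$ are within $Ce^{-cm}$ in total variation.*

*Proof.* In this proof $N=2m$. Let $\mathbb Q_\theta$ be the law of $(Y_1,\dots,Y_N)$ under $h_\theta$ when $Z_0=0$. By (3), applied to the last $m+1$ coordinates, it suffices to show that $d_{TV}(\mathbb Q_0,\mathbb Q_\pi)\le4e^{-N}$.

The primitives satisfy $H_{-\omega t}(e^tx)=e^{bt}H_0(x)$. Hence, if (1) is run with $H_0$ and exponential variables of rate $e^{bt}$, then $e^tZ$ is the chain for $h_{-\omega t}$. Put $\Sigma=e_1+\dots+e_N$. A change of measure gives, for every Borel set $E\subset\mathbb R^N$,
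$$\mathbb Q_{-\omega t}(E)=\mathbb E\Big[e^{Nbt-(e^{bt}-1)\Sigma}\int_E\prod_{k=1}^N\varphi_\sigma(y_k-e^tZ_k)\,dy\Big],$$
where $Z$ is the chain for $h_0$ started at $0$.

Let $R(t)$ be the same expectation restricted to $\{\Sigma\le4N\}$. It is an entire function of $t$. For real $t\ge0$, Chernoff's bound gives
$$|R(t)-\mathbb Q_{-\omega t}(E)|\le\mathbb P(\Sigma>4N)\le e^{-N}.\tag{15}$$

On $\{\Sigma\le4N\}$, (10) gives $\sum Z_k^b\le CN$. Consequently $\sum Z_k^2\le CN^{\max(1,2/b)}=CN^{2\alpha-1}$. For complex $z$ we have
$$\int_{\mathbb R}|\varphi_\sigma(y-z)|\,dy=e^{(\operatorname{Im}z)^2/(2\sigma^2)}.\tag{16}$$
Put $t_*=N^{1-\alpha}\le1$. It follows that $|R(t)|\le e^{C_1N}$ for complex $|t|\le2t_*$, with $C_1$ independent of $\omega$ and $E$.

Choose $p=\lceil(C_1+1)N/\log2\rceil$ and $\omega=\pi p/t_*\asymp N^\alpha$. By Cauchy's estimate,
$$\Big|\sum_{i=0}^p(-1)^i\binom piR(it_*/p)\Big|\le(t_*/p)^p\sup_{[0,t_*]}|R^{(p)}|\le\frac{p!}{p^p}e^{C_1N}\le e^{C_1N}.$$
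At $t=it_*/p$, the law $\mathbb Q_{-\omega t}$ is $\mathbb Q_0$ for even $i$ and $\mathbb Q_\pi$ for odd $i$. By (15),
$$2^{p-1}|\mathbb Q_0(E)-\mathbb Q_\pi(E)|\le e^{C_1N}+2^pe^{-N}\le2^{p+1}e^{-N}.\qquad∎$$

**Lemma 3.** *There is $\varepsilon_0>0$ with the following property. If $\lambda\in\mathcal F$ and $|h/h_*-1|\le\varepsilon_0$, then for all $p\ge0$ and $m\ge1$,*
$$\mathbb E\,d_{TV}\big(\mathcal L(Y_{m+1}\mid Y_{-p},\dots,Y_m),\ \mathcal L(Y_{m+1}\mid Y_1,\dots,Y_m)\big)\le Ce^{-cm}.$$

*Proof.* Put $X=(Y_{-p},\dots,Y_0)$ and $V=(Y_1,\dots,Y_m)$. Given $V$, draw two independent copies $(Z,X,Y_{m+1})$ and $(Z',X',Y'_{m+1})$ from their conditional law, where $Z=(Z_{-p},\dots,Z_{m+1})$. Each of $Z$ and $Z'$ has the law of the stationary chain. The quantity to be bounded is the total variation distance between the laws of $(X,V,Y_{m+1})$ and $(X,V,Y'_{m+1})$.

Call $k\in\{0,\dots,m\}$ a *contact* if $Z_{k+1}>\kappa Z'_k$ and $Z'_{k+1}>\kappa Z_k$. At a contact, (2) gives
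$$P(Z_k,Z_{k+1})P(Z'_k,Z'_{k+1})=P(Z_k,Z'_{k+1})P(Z'_k,Z_{k+1}).$$
If $k$ is the first contact, exchange $((Z_i)_{i>k},Y_{m+1})$ with its primed version. This map is an involution. It preserves the first contact, $X$, $V$ and the joint density. The distance is therefore at most the probability that there is no contact.

The inequality $Z_{k+1}\le\kappa Z'_k$ forces both $Z_k<Z'_k$ and $Z_{k+1}<Z'_{k+1}$. So if there is no contact then, up to exchanging the copies, $Z_{k+1}\le\kappa Z'_k$ for every $0\le k\le m$.

Write $\vartheta=\kappa^b$ and $Z_{k+1}^b=\vartheta(Z_k^b+\xi_{k+1})$, and similarly for $Z'$. With all sums over $0\le k\le m$,
$$(1-\vartheta)\sum Z_{k+1}^b\ge\vartheta\sum\xi_{k+1}-\vartheta Z_{m+1}^b,\qquad(1-\vartheta)\sum(Z'_k)^b\le\vartheta\sum\xi'_{k+1}+(Z'_0)^b.$$
The absence of contact thus implies
$$\sum\xi_{k+1}-\vartheta\sum\xi'_{k+1}\le Z_{m+1}^b+(Z'_0)^b.\tag{17}$$

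By (1), $c_*\xi_k/b$ lies between $e_k/(1+\varepsilon_0)$ and $e_k/(1-\varepsilon_0)$. Choose $\varepsilon_0<1$ with $\vartheta(1+\varepsilon_0)^2<(1-\varepsilon_0)^2$. Except with probability $Ce^{-cm}$, the averages of the $e_k$ and of the $e'_k$ lie in $[1-\varepsilon_0,1+\varepsilon_0]$. The left side of (17) is then at least $c_2m$ for a constant $c_2>0$. By Proposition 1, the right side reaches $c_2m$ with probability at most $Ce^{-cm}$. These estimates use only the marginal laws of $Z$ and $Z'$. ∎

*End of the proof.* Let $\mathbb P_\theta$ be the stationary law of $(Y_1,\dots,Y_n)$. Let $\widetilde{\mathbb P}_\theta$ be the stationary Markov law of order $m$ with the same $(m+1)$-dimensional marginals. Replacing one conditional law at a time, Lemma 3 gives $d_{TV}(\mathbb P_\theta,\widetilde{\mathbb P}_\theta)\le Cne^{-cm}$.

The mean distance between the transition kernels of $\widetilde{\mathbb P}_0$ and $\widetilde{\mathbb P}_\pi$ is at most twice the distance in Lemma 2. The same replacement argument gives $d_{TV}(\widetilde{\mathbb P}_0,\widetilde{\mathbb P}_\pi)\le Cne^{-cm}$.

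Take $m=\lceil C\log n\rceil$ with $C$ large. Then $d_{TV}(\mathbb P_0,\mathbb P_\pi)\to0$, while $\varepsilon\asymp(\log n)^{-s\alpha}$. ∎

### 4.8 Proof of Proposition 3

*The reference density.* Let $\nu_*$ be the invariant density for $h_*$. It is smooth on $(0,\infty)$ by (4). For $t$ in a bounded interval, (2) gives
$$\nu_*([0,\sqrt\kappa\,t])\ge ct^b\nu_*([0,t]),\qquad\nu_*(\kappa t)\ge ct^{b-1}\nu_*([0,t]).$$
By iteration, $\nu_*$ is positive and $\nu_*(x)\ge ce^{-C\log^2x}$ near $0$. Put $k=\lceil b/2\rceil$. Together with (5), this gives a constant $C_0>0$ such that
$$\nu_*(x)\ge c\exp\big(-x^{-1/4}/\sqrt2-C_0x^{2k}\big),\qquad x>0.\tag{18}$$

*Perturbations.* Let $\tilde\nu$ be a smooth density with $\tilde\nu/\nu_*$ uniformly close to $1$. Put $\tilde D(t)=\tilde\nu([\kappa t,t])$ and $\tilde h(t)=\kappa\tilde\nu(\kappa t)/\tilde D(t)$. Then $v\tilde h\in\mathcal F$ by (4). Since $\tilde D'=\tilde\nu-\tilde h\tilde D$ and $\tilde D(0)=0$,
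$$\tilde D(t)=\int_0^te^{\tilde H(x)-\tilde H(t)}\tilde\nu(dx).$$
So $\tilde\nu$ is the invariant density for $\tilde h$. Taking $\tilde\nu-\nu_*$ nonzero, small in $\mathcal H^s$ and supported inside one rounding cell proves (ii).

*Gaussian errors.* On $\mathbb C\setminus[0,\infty)$ define, with principal branches,
$$\Gamma(z)=\exp\big(-\omega(-z)^{1/2}-(-z)^{-1/4}-C_0z^{2k}\big).$$
Its jump across the positive axis is $2\mathrm ig$, where
$$g(x)=\exp\big(-x^{-1/4}/\sqrt2-C_0x^{2k}\big)\sin\big(\omega\sqrt x-x^{-1/4}/\sqrt2\big).$$
By (18), $|g|\le C\nu_*$. Let $R=(\log n)^{1/(2k)}$ and let $\mathcal C$ be the boundary of $\{\operatorname{Re}z\ge-R,\ |\operatorname{Im}z|\le R\}$. Cauchy's theorem and (16) give
$$\|g\star\varphi_\sigma\|_1\le e^{R^2/(2\sigma^2)}\int_{\mathcal C}|\Gamma(z)|\,|dz|.$$

Take $C_2$ large. On the part of $\mathcal C$ where $\operatorname{Re}z\ge C_2R$, we have $|\Gamma(z)|\le e^{-C_0|z|^{2k}/2}$. On the rest, $\operatorname{Re}(-z)^{1/2}\ge c\sqrt R$ by scaling, so $|\Gamma(z)|\le e^{-c\omega\sqrt R+CR^{2k}}$. Choose $\omega=C_3R^{2k-1/2}=C_3(\log n)^{\alpha_0}$, with $C_3$ large given $C_2$. Then $|\int g|\le\|g\star\varphi_\sigma\|_1\le n^{-2}$.

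Set $\tilde\nu=\nu_*+\varepsilon(g-\nu_*\int g)$ with $\varepsilon=c_1\omega^{-s}$. The laws of the two noisy independent samples are within $O(1/n)$ in total variation. By (4),
$$\tilde h(t)-h_*(t)=\frac{\varepsilon}{\tilde D(t)}\Big(\kappa g(\kappa t)-h_*(t)\int_{\kappa t}^tg\Big).$$
On $\mathcal D'$ the integral is $O(1/\omega)$, and $\tilde D$ is bounded below and bounded in $\mathcal H^s$. Hence $\|\tilde h-h_*\|_{\mathcal H^s(\mathcal D')}\le Cc_1$ and $\|\tilde h-h_*\|_{L^2(\mathcal D)}\ge c\varepsilon$. For $c_1$ small, the two-point method proves (i). ∎

## References

[1] R. Azaïs and S. Denis. Asymptotic analysis and practical evaluation of jump rate estimators in piecewise-deterministic Markov processes. arXiv:2502.14621, 2025.

[2] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152, 1993.

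[3] R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83, 1988.

[4] F. Comte, J. Dedecker and M.-L. Taupin. Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.* 17, 2008.

[5] H. B. Curry and I. J. Schoenberg. On Pólya frequency functions IV. *J. Analyse Math.* 17, 1966.

[6] M. H. A. Davis. *Markov Models and Optimization.* Chapman & Hall, 1993.

[7] M. Doumic, M. Hoffmann, N. Krell and L. Robert. Statistical estimation of a growth-fragmentation model observed on a genealogical tree. *Bernoulli* 21, 2015.

[8] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1991.

[9] É. Gassiat, S. Le Corff and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21, 2020.

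[10] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011.

[11] Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 2008.

[12] Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171, 2012.

[13] S. Karlin. *Total Positivity.* Stanford University Press, 1968.

[14] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9, 1959.

[15] Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 1968. (Source of the covariance inequality in Section 4.4.)

[16] N. Krell. Statistical estimation of jump rates for a specific class of Piecewise Deterministic Markov Processes. arXiv:1406.2845, 2014.

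[17] N. Krell and E. Schmisser. Nonparametric estimation of jump rates for a specific class of piecewise deterministic Markov processes. *Bernoulli* 27, 2021.

[18] C. Lacour. Adaptive estimation of the transition density of a particular hidden Markov chain. *J. Multivariate Anal.* 99, 2008.

[19] A. Meister. Deconvolving compactly supported densities. *Math. Methods Statist.* 16, 2007.

[20] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.

[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
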